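\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\true}{\ensuremath{\mathbf{true}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\GRep}{\mathcal{G}\!\mathit{Rep}}
\newcommand{\PRep}{\mathcal{P}\!\mathit{Rep}}
\newcommand{\CRep}{\mathcal{C}\!\mathit{Rep}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\at}[1]{\mathit{#1}}

\begin{document}
\title{Preferred Consistent Answers to Ground Queries:\\
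A Complete Classification for Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An acyclic priority on conflicting facts determines three families of
preferred repairs of an inconsistent database: the globally-, Pareto-,
and completion-optimal ones. Staworko, Chomicki, and Marcinkowski found
four functional dependencies and an atomic query for which consistent
query answering over globally-optimal repairs is $\Pi_2^p$-complete. We
determine the data complexity for every set of functional dependencies,
every quantifier-free ground query, and each of the three families. For
an atomic query and global optimality, the problem is in PTIME if the
dependencies of the queried relation are equivalent to one dependency.
Otherwise it is coNP-complete if they are equivalent to two keys, and
$\Pi_2^p$-complete if they are not. The same trichotomy holds for
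deciding whether the globally-optimal repair is unique, which answers a
question of Kimelfeld, Livshits, and Peterfreund. We also show that
completion-optimal repair checking is PTIME-complete already for two
keys.
\end{abstract}

\section{Introduction}
A database that violates its functional dependencies (FDs) usually has
many \emph{repairs}, i.e., maximal consistent subsets. Consistent query
answering~\cite{ABC99} accepts an answer only when all of them support
it. If some facts are trusted more than the facts they conflict with,
fewer repairs need to be consulted. Staworko, Chomicki, and
Marcinkowski~\cite{SCM12} model such information by a \emph{priority}
and use it to define globally-optimal, Pareto-optimal, and
completion-optimal repairs.

Priorities have a computational price. Without them, consistent answers
to quantifier-free ground queries take polynomial time~\cite{CM05}. With
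them, the problem is $\Pi_2^p$-complete for globally-optimal repairs and
a particular set of four FDs, and coNP-complete for the other two
families and a particular set of two FDs~\cite{SCM12}. These results do
not say what the price is for a given schema. We show that small
differences between schemas matter.

\begin{example}
Consider asking whether a fixed fact belongs to every preferred repair.
For the relation $\at{Mgr}(\at{Name},\at{Dept})$ with
\[
\at{Name}\to\at{Dept}\qquad\text{and}\qquad\at{Dept}\to\at{Name},
\]
the problem turns out to be coNP-complete for all three families. If we
add an attribute $\at{Salary}$ and keep the same FDs, it becomes
$\Pi_2^p$-complete for globally-optimal repairs. For
$\at{Emp}(\at{Name},\at{Birth},\at{Year},\at{Salary})$ with
\[
\at{Name}\to\at{Birth}\qquad\text{and}\qquad
\at{Name}\ \at{Year}\to\at{Salary},
\]
it is $\Pi_2^p$-complete for globally-optimal repairs, coNP-complete for
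Pareto-optimal repairs, and in PTIME for completion-optimal repairs.
\qed
\end{example}

Two neighboring problems have been studied schema by schema. Fagin,
Kimelfeld, and Kolaitis~\cite{FKK15} proved a dichotomy for
\emph{checking} whether a given repair is globally optimal. Kimelfeld,
Livshits, and Peterfreund~\cite{KLP17} studied \emph{categoricity}, the
problem of whether there is only one preferred repair. For global
optimality they proved tractability for one FD and
$\Pi_2^p$-completeness for $\{\varnothing\to A,\,B\to C\}$ and some
related pairs of FDs, and they left the classification open.

Hardness of repair checking does not by itself place query answering on
the second level of the polynomial hierarchy. The $\Pi_2^p$-hardness
proofs of~\cite{SCM12,KLP17} use one FD to make large consistent groups
of facts conflict with each other completely, so that a repair can be
exchanged in a single step. This is not possible when, for instance, all
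FDs are keys. Our main construction instead spreads an improvement along
a cycle, and it adds a control mechanism that keeps distant parts of a
repair synchronized but cannot take part in that cycle.

Our contributions, all concerning data complexity, are as follows.
\begin{itemize}
\item For globally-optimal repairs, a trichotomy (PTIME, coNP-complete,
  $\Pi_2^p$-complete) of consistent query answering that covers every
  set of FDs and every quantifier-free ground query
  (Theorem~\ref{thm:main}).
\item For Pareto- and completion-optimal repairs, dichotomies (PTIME,
  coNP-complete) of the same scope. Their tractability criteria differ
  (Theorem~\ref{thm:main}).
\item A trichotomy of categoricity for globally-optimal repairs that
  covers every set of FDs (Theorem~\ref{thm:cat}).
\item PTIME-completeness of completion-optimal repair checking whenever
  the FDs of some relation are not equivalent to FDs with nested
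  left-hand sides (Theorem~\ref{thm:check}). Whether this problem is
  PTIME-complete or in LOGSPACE was asked in~\cite{SCM12}.
\end{itemize}

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:types}
states the classification and reduces its lower bounds to five small
schemas. Sections~\ref{sec:global}, \ref{sec:pareto},
and~\ref{sec:completion} prove the lower bounds for the three families.
Section~\ref{sec:tractable} gives the algorithms and completes the
proofs. Related work is discussed in Section~\ref{sec:related} and open
questions in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Dependencies and queries}
A schema is a finite set of relation names, each with finitely many
attributes that range over infinite domains. An \emph{instance} is a
finite set of facts. For a set $F$ of FDs, $F_R$ denotes the FDs on the
relation $R$. Two facts are \emph{neighbors} if together they violate an
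FD. An instance is \emph{consistent} if it contains no two neighbors,
and a \emph{repair} of $I$ is a maximal consistent subset of $I$.

Let $U$ be the attribute set of $R$. A \emph{key} is an FD of the form
$X\to U$. A set $W\subseteq U$ is \emph{closed} if $X\subseteq W$
implies $Y\subseteq W$ for each $X\to Y$ in $F_R$, and \emph{open}
otherwise. The set $U$ is closed, and so is any intersection of closed
sets. We write $W^+$ for the least closed superset of $W$. Two $R$-facts
are neighbors iff the set of attributes on which they agree is open. Two
sets of FDs on $R$ are equivalent iff they have the same closed sets.

A \emph{ground query} is a Boolean combination of facts. Ground
comparisons of constants may also be allowed, since they can be replaced
by their truth values. A ground query \emph{depends on} $R$ if it takes
different values in two consistent instances that differ only in their
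$R$-facts. In particular, the atomic query $R(t)$ depends on $R$ and on
no other relation.

\subsection{Preferred repairs}
A \emph{priority} on $I$ is an acyclic relation $\succ$ that holds only
between neighbors. It need not be transitive. If $y\succ x$, we say that
$y$ \emph{dominates} $x$.

\begin{definition}[\cite{SCM12}]\label{def:pref}
Let $J$ be a repair of $I$. An \emph{exchange} is a pair of nonempty
sets $X\subseteq J$ and $Y\subseteq I\setminus J$ such that
$(J\setminus X)\cup Y$ is consistent. The repair $J$ is
\begin{itemize}
\item \emph{globally optimal} if no exchange satisfies
  $\forall x\in X.\,\exists y\in Y.\ y\succ x$;
\item \emph{Pareto optimal} if no exchange satisfies
  $\forall x\in X.\,\forall y\in Y.\ y\succ x$;
\item \emph{completion optimal} if it is globally optimal for some
  priority that extends $\succ$ and orders every two neighbors.
\end{itemize}
These families are denoted $\GRep$, $\PRep$, and $\CRep$, and their
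members are called $\cG$-, $\cP$-, and $\cC$-repairs.
\end{definition}

A linear order of $I$ is \emph{compatible} if $y$ precedes $x$ whenever
$y\succ x$. The \emph{greedy scan} along an order keeps a fact unless a
neighbor has been kept before. It returns a consistent set $J$ iff every
fact outside $J$ is preceded by a neighbor from $J$. A compatible order
with this property is a \emph{witness} for $J$. We use two published
results.

\begin{proposition}[\cite{SCM12}]\label{prop:scm}
For every instance and priority,
$\varnothing\ne\CRep\subseteq\GRep\subseteq\PRep$. A consistent set is a
$\cC$-repair iff it has a witness. For fixed $F$, repair checking is in
PTIME for $\PRep$ and $\CRep$, and in coNP for $\GRep$.
\end{proposition}

\begin{proposition}[\cite{FKK15}]\label{prop:fkk}
If every $F_R$ is equivalent to one FD or to two keys, then repair
checking for $\GRep$ is in PTIME.
\end{proposition}

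Let $J\subseteq I$ be consistent. A nonempty consistent set
$Y\subseteq I\setminus J$ \emph{improves} $J$ if every fact of $J$ that
has a neighbor in $Y$ is dominated by some fact of $Y$. A fact $y$
improves $J$ if $\{y\}$ does.

\begin{lemma}\label{lem:improve}
A consistent $J\subseteq I$ is a $\cG$-repair iff no set improves it,
and a $\cP$-repair iff no fact improves it.
\end{lemma}
\begin{proof}
If $J$ is not maximal, any fact that can be added improves it. Let $J$
be a repair. In every exchange, $X$ contains all neighbors of $Y$ in
$J$. Hence an exchange that refutes global optimality yields the
improving set $Y$, and in an exchange that refutes Pareto optimality
every $y\in Y$ is an improving fact. Conversely, given an improving set
or fact, let $X$ consist of its neighbors in $J$. This set is nonempty
because $J$ is maximal.
\end{proof}

\begin{lemma}\label{lem:parts}
Let $I$ be partitioned into $I_1,\dots,I_n$ so that neighbors always lie
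in the same part, and let $\cX\in\{\cG,\cP,\cC\}$. Then $J\subseteq I$
is an $\cX$-repair of $I$ iff every $J\cap I_i$ is an $\cX$-repair of
$I_i$.
\end{lemma}
\begin{proof}
A subset of $I_i$ that improves $J\cap I_i$ improves $J$. If $Y$
improves $J$, then every nonempty $Y\cap I_i$ improves $J\cap I_i$,
because only neighbors dominate each other. For $\cC$, witnesses can be
restricted and concatenated.
\end{proof}

For fixed $F$ and $Q$, \emph{$\cX$-preferred consistent query answering}
is the problem
\[
\cD^{\cX}_{F,Q}=\{(I,\succ): J\models Q\text{ for every $\cX$-repair
$J$ of }I\}.
\]
\emph{$\cG$-categoricity} asks, given $(I,\succ)$, whether $I$ has
exactly one $\cG$-repair.

\section{Types of relations}\label{sec:types}
\subsection{The classification}
\begin{definition}
With respect to $F$, a relation $R$ has type
\begin{itemize}
\item \emph{single} if $F_R$ is equivalent to one, possibly trivial, FD;
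\item \emph{chain} if it is not single and $F_R$ is equivalent to a set
  of FDs whose left-hand sides are linearly ordered by inclusion;
\item \emph{two-key} if it is not single and $F_R$ is equivalent to two
  keys;
\item \emph{general} otherwise.
\end{itemize}
\end{definition}

\begin{figure}[htb]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
Type & $\GRep$ & $\PRep$ & $\CRep$\\
\hline\hline
single  & PTIME     & PTIME & PTIME\\
chain   & $\Pi_2^p$ & coNP  & PTIME\\
two-key & coNP      & coNP  & coNP\\
general & $\Pi_2^p$ & coNP  & coNP\\
\hline
\end{tabular}
\caption{The complexity class of each type and family.}
\label{fig:table}
\end{figure}

\begin{theorem}\label{thm:main}
Let $F$ be a set of FDs, $Q$ a ground query, and
$\cX\in\{\cG,\cP,\cC\}$. Take the largest class that
Figure~\ref{fig:table} assigns, for the family $\cX$, to a relation on
which $Q$ depends (PTIME if there is no such relation). Then
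$\cD^{\cX}_{F,Q}$ belongs to this class. If the class is coNP or
$\Pi_2^p$, then $\cD^{\cX}_{F,Q}$ is complete for it.
\end{theorem}

\begin{theorem}\label{thm:cat}
Let $F$ be a set of FDs. If all relations are single, then
$\cG$-categoricity is in PTIME. If some relation is of type chain or
general, it is $\Pi_2^p$-complete. In the remaining case it is
coNP-complete.
\end{theorem}

Completeness refers here to polynomial-time many-one reductions. The
proofs of both theorems are concluded in Section~\ref{sec:tractable}.

\subsection{Five basic schemas}
\begin{lemma}\label{lem:chain}
A relation $R$ is of type single or chain iff the intersection of any
two open sets is open. In that case $F_R$ is equivalent to a set
$\{X_i\to Y_i:1\le i\le d\}$ with
$X_1\subseteq Y_1\subseteq X_2\subseteq\dots\subseteq X_d\subseteq Y_d$.
\end{lemma}
\begin{proof}
Assume that the left-hand sides are linearly ordered. Let $W$ and $W'$
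be open because of $X\to Y$ and $X'\to Y'$ respectively, say with
$X\subseteq X'$. Then $W\cap W'$ contains $X$ but not $Y$, so it is
open.

Conversely, put $Y_0=\varnothing$. As long as some open set contains
$Y_{i-1}$, let $X_i$ be the least such set and let $Y_i=X_i^+$. The sets
$Y_i$ grow strictly, so this stops at some $Y_d$. The FDs $X_i\to Y_i$
follow from $F_R$. An open set that is closed with respect to these FDs
would contain $X_1,Y_1,X_2,\dots,Y_d$ in turn, but no open set contains
$Y_d$. Thus the two sets of FDs have the same closed sets.
\end{proof}

The left-hand sides of the keys of a two-key relation are incomparable,
so they are open and their intersection is closed. Consequently, the
four types are mutually exclusive.

We use the schemas listed below. The last column gives all sets $\Delta$
such that two facts that differ exactly on $\Delta$ are neighbors.
\begin{center}
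\begin{tabular}{llll}
 & attributes & FDs & sets $\Delta$\\
\hline
$\bS_0$ & $A,B$   & $A\to B,\ B\to A$ & $A,\ B$\\
$\bS_1$ & $A,B,C$ & $AB\to C,\ AC\to B,\ BC\to A$ & $A,\ B,\ C$\\
$\bS_2$ & $A,B,C$ & $A\to B,\ B\to A$ & $A,\ B,\ AC,\ BC$\\
$\bS_3$ & $A,B,C$ & $AB\to C,\ C\to B$ & $B,\ C,\ AB$\\
$\bS_4$ & $A,B,C$ & $\varnothing\to A,\ B\to C$ & $A,\ C,\ AB,\ AC,\ ABC$
\end{tabular}
\end{center}
We say that $\bS_j$ \emph{embeds} in $R$ if there is an injective map
from $\bS_j$-facts to $R$-facts, computable in logarithmic space, under
which two facts are neighbors iff their images are. Such maps are known
as fact-wise reductions~\cite{Kim12,FKK15}. They carry over priorities
and all three families of repairs. The next lemma is a short variant of
the case analyses in~\cite{FKK15,LK17}.

\begin{lemma}\label{lem:embed}
\begin{enumerate}
\item[(i)] If $R$ is two-key or general, then $\bS_0$ embeds in $R$.
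\item[(ii)] If $R$ is of type chain, then $\bS_4$ embeds in $R$.
\item[(iii)] If $R$ is general, then one of $\bS_1,\dots,\bS_4$ embeds
  in $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that a set $Z_E\subsetneq U$ is chosen for each attribute $E$ of
$\bS_j$. Map a tuple $t$ to the $R$-fact whose value at $u\in U$ encodes
the list of values $t[E]$ with $u\notin Z_E$. If two tuples differ
exactly on $\Delta\neq\varnothing$, their images agree exactly on
$\bigcap_{E\in\Delta}Z_E\ne U$. The map is therefore an embedding
provided that this intersection is open precisely for the listed sets
$\Delta$.

For (i), Lemma~\ref{lem:chain} supplies open sets $Z_A,Z_B$ with a
closed intersection. For (ii) and (iii) consider the inclusion-minimal
open sets. There is at least one, since $R$ is not single. The
intersection of a minimal open set with a set that does not contain it
is closed.

\emph{Exactly one minimal open set $X$.} By Lemma~\ref{lem:chain}, this
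is the case in (ii). As $F_R$ is not equivalent to $X\to X^+$, some open
set $W$ is closed with respect to this FD. It contains $X$, so
$X\subsetneq X^+\subsetneq W$. Now $(Z_A,Z_B,Z_C)=(X,X^+,W)$ embeds
$\bS_4$.

\emph{Exactly two minimal open sets $X,Y$.} If $X^+=Y^+=U$, the open
sets are the proper subsets of $U$ that contain $X$ or $Y$, and $F_R$ is
equivalent to two keys. So in (iii) we may assume $X^+\neq U$. If
$Y\subseteq X^+$, then $(X,Y,X^+)$ embeds $\bS_2$. Otherwise $X^+\cap Y$
is closed, and $(X^+,X,Y)$ embeds $\bS_3$.

\emph{At least three minimal open sets.} Any three of them embed
$\bS_1$.
\end{proof}

\subsection{From two marked facts to arbitrary ground queries}
An input of the \emph{marked problem} $\cM^{\cX}_R$ consists of a set
$I$ of $R$-facts, a priority, and facts $p,q\in I$ such that every
$\cX$-repair contains exactly one of $p$ and $q$. The question is
whether all $\cX$-repairs contain $p$. Reductions to this problem must
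produce inputs of this form. Embeddings preserve its hardness.

\begin{lemma}\label{lem:query}
If a ground query $Q$ depends on $R$, then $\cM^{\cX}_R$ reduces to
$\cD^{\cX}_{F,Q}$ in polynomial time, for each $\cX\in\{\cG,\cP,\cC\}$.
\end{lemma}
\begin{proof}
Since $Q$ depends on $R$, there are a consistent set $K_0$ without
$R$-facts and a consistent set $K$ of $R$-facts such that $Q$ has
different values in $K_0$ and $K_0\cup K$. Take $K$ minimal for this
$K_0$. Fix $f\in K$ and let $L=(K_0\cup K)\setminus\{f\}$.

Given $(I,\succ,p,q)$, put $e=p$ if $K_0\cup K\models Q$, and $e=q$
otherwise. Rename the values of $I$ injectively, separately for each
attribute, so that $e$ becomes $f$ and all other values become constants
that occur neither in $Q$ nor in $K$. Then $I\cap L=\varnothing$, and no
fact of $I\setminus\{f\}$ occurs in $Q$. The reduction outputs $I\cup L$
and extends $\succ$ by letting each fact of $L$ be dominated by all its
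neighbors. These neighbors lie in $I$, so the priority remains acyclic.

For consistent $J\subseteq I$, let $\hat J$ be $J$ together with the
facts of $L$ that have no neighbor in $J$. Since $L$ is consistent,
$\hat J$ is consistent and every repair of $I\cup L$ has this form. We
claim that $\hat J$ is an $\cX$-repair of $I\cup L$ iff $J$ is an
$\cX$-repair of $I$. A subset of $I$ that improves $J$ improves
$\hat J$, as it dominates its neighbors in $L$. Conversely, let $Y$
improve $\hat J$. A fact of $Y\cap L$ has a neighbor in $J$, and facts
of $J$ are dominated only by facts of $I$. Hence $Y\cap I$ is nonempty
and improves $J$. This proves the claim for $\cG$ and $\cP$. For $\cC$,
a witness for $J$ followed by $L$ is a witness for $\hat J$. A witness
for $\hat J$ restricts to one for $J$, because no fact of $L$ precedes
any of its neighbors.

Now let $y\in I$ be a neighbor of $x\in L$, so that $x\in K$. By the
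renaming, $y$ and $x$ agree exactly where both agree with $f$. The set
on which $x$ and $f$ agree is closed. Therefore the set on which $y$ and
$f$ agree is open, i.e., $y$ is a neighbor of $f$. It follows that
$K\subseteq\hat J$ iff $f\in J$, while $K_0\subseteq\hat J$ always. By
the minimality of $K$, the query has the same value in $\hat J$ as in
$K_0\cup K$ iff $f\in J$. By the choice of $e$, for every $\cX$-repair
$J$ we obtain $\hat J\models Q$ iff $p\in J$.
\end{proof}

\section{Globally-optimal repairs}\label{sec:global}
We treat $\bS_0,\dots,\bS_3$ by a common reduction from a problem on
graphs, and $\bS_4$ separately. Recall that validity of formulas
$\forall\bar x.\exists\bar y.\Phi$ with $\Phi$ in CNF is
$\Pi_2^p$-complete.

\subsection{Switch graphs}
A \emph{switch graph} is a nonempty directed graph whose nodes are
partitioned into pairs $\{v,\bar v\}$ so that no arc has both ends in
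one pair. Each pair is either \emph{universal} or \emph{existential},
and its nodes are named accordingly. A \emph{selection} $\sigma$
consists of one node from every universal pair. A \emph{$\sigma$-cycle}
is a simple directed cycle that contains at most one node of each pair
and whose universal nodes belong to $\sigma$.

\begin{lemma}\label{lem:switch}
Deciding whether a switch graph has a $\sigma$-cycle for every selection
$\sigma$ is $\Pi_2^p$-hard. For switch graphs without existential pairs
it is coNP-hard.
\end{lemma}
\begin{proof}
Take $\forall\bar x.\exists\bar y.\Phi$ with at least one universal
variable and no tautological clause. Replace each universal $x$ in
$\Phi$ by a new existential $x'$, and add the clauses $x\lor\neg x'$ and
$\neg x\lor x'$. Every universal literal now occurs exactly once. Let
$c_1,\dots,c_n$ be the clauses, where $n\ge2$.

Create a universal pair $\{x,\neg x\}$ for each universal variable.
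Create an existential pair $\{(o,o'),(o',o)\}$ for any two occurrences
$o,o'$ of complementary existential literals. Add nodes $s_1,\dots,s_n$,
each paired existentially with an isolated node, and put $s_{n+1}=s_1$.
For every occurrence $o$ in $c_k$ add a path from $s_k$ to $s_{k+1}$. If
the literal of $o$ is universal, that literal is the only inner node of
the path. Otherwise the inner nodes are all nodes $(o,o')$, possibly
none, in any order. A simple cycle consists of one such path per clause.
It is a $\sigma$-cycle iff the chosen universal literals belong to
$\sigma$ and no two chosen existential literals are complementary. Thus
a $\sigma$-cycle exists iff $\sigma$ extends to a satisfying valuation.

For the second claim take a CNF formula with three literals per clause.
Create a universal pair $\{o^+,o^-\}$ for each occurrence $o$. Join the
three nodes $o^-$ of each clause by a directed triangle. Join $o_1^+$
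and $o_2^+$ in both directions whenever $o_1$ and $o_2$ are
complementary. There is no $\sigma$-cycle iff the set
$\{o:o^+\in\sigma\}$ meets every clause and has no two complementary
members. Such a $\sigma$ exists iff the formula is satisfiable.
\end{proof}

\subsection{The construction}
Fix $j\in\{0,1,2,3\}$ and a switch graph, which for $j=0$ must have no
existential pairs. We build an instance $I$ over $\bS_j$. Most facts
assign a \emph{house} $h$ to an \emph{agent} $a$ and are written
\[
[h,a]=\begin{cases}
(h,a)&\text{if }j=0,\\
(h,a,0)&\text{if }j\in\{1,2\},\\
(a,\kappa(a),h)&\text{if }j=3.
\end{cases}
\]
Each node $v$ has a house $h_v$ and an \emph{entry agent} $a_v$.
Differently named constants are distinct, except that $a_v=a_{\bar v}$
if the pair is universal or $j=2$. We put $\kappa(a)=a$, except that the
two entry agents of an existential pair share a new value of $\kappa$.
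The symbol $*$ denotes a new constant at each use.

Apart from four control facts, every fact is a \emph{holding}, a
\emph{bid}, or a \emph{top}. Informally, an agent would give up a
holding for a bid and a bid for a top, but a top does not dominate a
holding. A bid asks for a house that another agent holds, so bids can be
granted only along a cycle.

\paragraph{Universal pairs.} Each universal pair has its own \emph{spare
agent} $a'$. For both of its nodes $v$ we put $k(v)=0$ and add the
holdings
\[
b_v^0=[h_v,a_v],\qquad d_v=[h_v,a'].
\]

\paragraph{Existential pairs.} Each existential node $v$ has a
\emph{track}. It consists of holdings $b_v^0,\dots,b_v^{k(v)}$, bids
$f_v^1,\dots,f_v^{k(v)}$ called \emph{links}, and tops
$t_v^1,\dots,t_v^{k(v)}$. Each pair uses its own constants
$s,s',w_v,w_{\bar v}$. The \emph{short} track has $k(v)=1$ and
\[
b_v^0=[s,a_v],\qquad f_v^1=[s,w_v],\qquad b_v^1=[h_v,w_v],\qquad
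t_v^1=[*,w_v].
\]
For $j\in\{2,3\}$ both nodes receive short tracks, with the same $s$.
For $j=2$ we keep $b_v^0$ and $b_{\bar v}^0$ distinct by changing the
third component of one of them to $1$. Its house and agent stay the
same.

For $j=1$ one node $v$ of the pair receives the short track. The other
has $k(\bar v)=3$, $b_{\bar v}^0=[s',a_{\bar v}]$, and
\begin{align*}
f_{\bar v}^1&=(s',a_{\bar v},1), & b_{\bar v}^1&=(s',w_v,1),
 & t_{\bar v}^1&=(s',*,1),\\
f_{\bar v}^2&=(s,w_v,1), & b_{\bar v}^2&=(s,w_{\bar v},1),
 & t_{\bar v}^2&=(s,*,1),\\
f_{\bar v}^3&=(h_{\bar v},w_{\bar v},1),
 & b_{\bar v}^3&=[h_{\bar v},w_{\bar v}],
 & t_{\bar v}^3&=(h_{\bar v},w_{\bar v},2).
\end{align*}
For $j=1$, the facts with a nonzero third component are regarded as
having no house and no agent.

\paragraph{Remaining facts.} With new constants $h_0,h_1,z,z_1,z_2$ we
add:
\begin{itemize}
\item the holding $m=[*,z]$;
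\item a top $t_a=[*,a]$ for each entry or spare agent $a$, and for
  $a=z$;
\item an \emph{arc bid} $[h_u,a_v]$ for each arc $(u,v)$;
\item a \emph{reset bid} $[h_0,a]$ for each entry or spare agent $a$;
\item a \emph{report bid} $[h_v,z]$ for each node $v$;
\item the control facts $p=[h_1,z_1]$, $q=[h_0,z_1]$, $r=[h_1,z_2]$, and
  $g=[h_1,z]$.
\end{itemize}
If $a_v=a_{\bar v}$, the arcs $(u,v)$ and $(u,\bar v)$ give the same arc
bid.

\paragraph{Priority.} The priority consists of exactly the following
pairs:
\begin{itemize}
\item $p\succ q$, \ $p\succ g$, \ $g\succ r$, \ and $g\succ t_z$;
\item $t_a$ dominates every bid of the agent $a$, and
  $t_v^i\succ f_v^i$;
\item $[h_u,a_v]\succ b_v^0$ for each arc $(u,v)$;
\item each reset or report bid dominates all holdings of its agent;
\item $f_v^i\succ b_v^i$, and for $j\in\{2,3\}$ also
  $f_v^1\succ b_{\bar v}^0$.
\end{itemize}
It is acyclic, since it descends through the layers $p$, $g$, tops,
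bids, and the other facts.

\paragraph{Neighbors.} Two distinct facts that have houses and agents
are neighbors iff they share the house or the agent, with two exceptions
at existential pairs. For $j=2$, the facts $b_v^0$ and $b_{\bar v}^0$
are not neighbors. For $j=3$, the facts $[h,a_v]$ and $[h,a_{\bar v}]$
are not neighbors, for any $h$.

It remains to consider the facts with a nonzero third component for
$j=1$. There, neighbors are the tuples that differ in exactly one
position. From the displayed tuples, the conflicts involving such facts
are the triangles $\{f_{\bar v}^i,b_{\bar v}^i,t_{\bar v}^i\}$, the
pairs $\{b_{\bar v}^{i-1},f_{\bar v}^i\}$, and the pair
$\{f_v^1,f_{\bar v}^2\}$.

Hence $\succ$ holds only between neighbors, and for every $j$ we have
the following.
\begin{enumerate}
\item[(N1)] The neighbors of $t_a$ are the other facts of $a$, and every
  bid of $a$ is a neighbor of every holding of $a$. The neighbors of
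  $t_v^i$ are $f_v^i$ and $b_v^i$.
\item[(N2)] Among the facts that are not bids, the neighbors of an arc,
  reset, or report bid $[h,a]$ are those with house $h$ or agent $a$.
  Of these facts, only $q$ has house $h_0$, and only $b_v^{k(v)}$ and
  (for universal $v$) $d_v$ have house $h_v$.
\item[(N3)] The link $f_v^i$ is a neighbor of $t_v^i$, $b_v^i$, and
  $b_v^{i-1}$, and for $j\in\{2,3\}$ also of $b_{\bar v}^0$. In each
  existential pair, one link of $v$ is a neighbor of one link of
  $\bar v$. Links have no further neighbors.
\item[(N4)] The neighbors of $p$ are $q,r,g$. The neighbors of $g$ are
  $p,r,t_z,m$ and the report bids.
\end{enumerate}

Let $J_\top$ consist of $p$ and all tops. For a selection $\sigma$ let
\[
J_\sigma=\{q,r,m\}\cup\{b_v^0,d_{\bar v}:v\in\sigma\}\cup
\{b_v^i: v\text{ existential},\ 0\le i\le k(v)\}.
\]
By the description of neighbors, these sets are consistent. They are
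also maximal. Every fact outside $J_\top$ is a neighbor of a top or of
$p$. As for $J_\sigma$, the facts $p,g$ are neighbors of $r$, the facts
$t_v^i,f_v^i$ are neighbors of $b_v^i$, and every other omitted fact is
a neighbor of a holding in $J_\sigma$ with the same agent.

\subsection{Correctness}
We first show that the control facts exclude all mixtures of tops and
holdings.

\begin{lemma}\label{lem:sync}
Every $\cP$-repair $J$ of $I$ equals $J_\top$ or some $J_\sigma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:improve}, no fact improves $J$. If $g\in J$, then
$r\notin J$ and $p$ improves $J$. So $g\notin J$. If a bid belongs to
$J$, then by (N1) and (N3) the top that dominates it improves $J$. So
$J$ contains no bids.

\emph{Case $q\notin J$.} If $J$ contains a holding of an entry or spare
agent $a$, then $t_a\notin J$, and by (N2) the reset bid of $a$ improves
$J$. Hence $J$ contains no fact $b_v^0$ or $d_v$. If $b_v^i\in J$ and
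$b_v^{i-1}\notin J$, then $f_v^i$ improves $J$ by (N3). By induction,
$J$ contains no $b_v^i$. Then $m\notin J$, since otherwise any report
bid would improve $J$. Also $r\notin J$, since otherwise $p\notin J$ and
$g$ would improve $J$. Thus $J\subseteq J_\top$, and $J=J_\top$ by
maximality.

\emph{Case $q\in J$.} Then $p\notin J$. We have $r\in J$, or else $p$
would improve $J$. We have $m\in J$, or else $g$ would improve $J$. In
particular, $t_z\notin J$. Since no report bid improves $J$, (N2) shows
that $J$ contains a holding with house $h_v$ for every node $v$.

In a universal pair, these two holdings have different agents. They are
therefore $b_v^0$ and $d_{\bar v}$ for one node $v$ of the pair. Let
$\sigma$ consist of these nodes. For an existential node we have
$b_v^{k(v)}\in J$. If $b_v^i\in J$ and $b_v^{i-1}\notin J$, then by (N3)
the link $f_v^i$ dominates all its neighbors in $J$, which is
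impossible. So all holdings of the track belong to $J$. Thus
$J_\sigma\subseteq J$, and $J=J_\sigma$ by maximality.
\end{proof}

\begin{lemma}\label{lem:cycle}
Some set improves $J_\sigma$ iff there is a $\sigma$-cycle.
\end{lemma}
\begin{proof}
For the \emph{if} part, let $Y$ consist of the arc bids of the arcs of a
$\sigma$-cycle and all links of its existential nodes. The cycle uses at
most one node of each pair. Hence these arc bids have distinct houses
and distinct agents, and by (N3) the set $Y$ is consistent. By (N2) and
(N3), a neighbor of $Y$ in $J_\sigma$ has one of two forms, where $v$
lies on the cycle. It may be $b_v^i$, which is dominated by the arc bid
entering $v$ if $i=0$ and by $f_v^i$ otherwise. Or it may be
$b_{\bar v}^0$ with $v$ existential and $j\in\{2,3\}$, which is
dominated by $f_v^1$. So $Y$ improves $J_\sigma$.

For the \emph{only if} part, let $Y$ improve $J_\sigma$. We exclude
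three kinds of facts.
\begin{itemize}
\item $p\notin Y$, because its neighbor $r$ is dominated only by $g$,
  which is a neighbor of $p$.
\item $g\notin Y$, because its neighbor $m$ is dominated only by report
  bids, which are neighbors of $g$.
\item No reset bid is in $Y$, because its neighbor $q$ is dominated only
  by $p$.
\end{itemize}
As $J_\sigma$ is maximal, $Y$ has a neighbor in it, and so some fact of
$Y$ dominates a fact of $J_\sigma$. This must be a link, an arc bid, or
a report bid. Call a node $u$ \emph{active} if $Y$ contains an arc or
report bid with house $h_u$. We claim:
\begin{itemize}
\item[$(\dagger)$] if $f_v^i\in Y$, then $f_v^1,\dots,f_v^i\in Y$, and
  there is an arc $(u,v)$ with $u$ active.
\end{itemize}
Indeed, $Y$ must dominate $b_v^{i-1}$. For $i\ge2$ this forces
$f_v^{i-1}\in Y$. For $i=1$, the fact $b_v^0$ is dominated only by the
bids of arcs entering $v$, by a reset bid, and, if $j\in\{2,3\}$, by
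$f_{\bar v}^1$. The reset bid has been excluded, and for $j\in\{2,3\}$
the link $f_{\bar v}^1$ is a neighbor of $f_v^1$. This proves
$(\dagger)$. In particular, there is an active node.

Let $v$ be active. Then $Y$ dominates the fact of $J_\sigma$ with house
$h_v$. If $v$ is universal, this fact is not $d_v$, which only a reset
bid dominates. So $v\in\sigma$, the fact is $b_v^0$, and $Y$ contains
the bid of an arc entering $v$. If $v$ is existential, the fact is
$b_v^{k(v)}$. Then $f_v^{k(v)}\in Y$, and by $(\dagger)$ all links of
$v$ belong to $Y$. In both cases $v$ has an active predecessor, so the
active nodes contain a simple cycle. By (N3) and the consistency of $Y$,
the two nodes of an existential pair cannot both be active. The cycle is
therefore a $\sigma$-cycle.
\end{proof}

\begin{corollary}\label{cor:grep}
The $\cG$-repairs of $I$ are $J_\top$ and those $J_\sigma$ for which
there is no $\sigma$-cycle.
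\end{corollary}
\begin{proof}
The only dominated fact of $J_\top$ is $t_z$, so a set that improves
$J_\top$ must contain $g$. But $g$ is a neighbor of the undominated fact
$p$. Hence $J_\top$ is a $\cG$-repair. The rest follows from
$\GRep\subseteq\PRep$ and Lemmas~\ref{lem:improve}, \ref{lem:sync},
and~\ref{lem:cycle}.
\end{proof}

\begin{theorem}\label{thm:ghard}
If $R$ is two-key, then $\cM^{\cG}_R$ and $\cG$-categoricity are
coNP-hard. If $R$ is of type chain or general, they are $\Pi_2^p$-hard.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:embed} it suffices to prove coNP-hardness for $\bS_0$
and $\Pi_2^p$-hardness for $\bS_1,\dots,\bS_4$. The relations other than
$R$ are left empty.

The repair $J_\top$ contains $p$ but not $q$, and each $J_\sigma$
contains $q$ but not $p$. By Corollary~\ref{cor:grep}, both problems
have a positive answer on $I$ iff every selection $\sigma$ has a
$\sigma$-cycle. The construction takes polynomial time, so
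Lemma~\ref{lem:switch} settles $\bS_0,\dots,\bS_3$.

For $\bS_4$, hardness of categoricity is due to~\cite{KLP17}. We give a
reduction in the style of~\cite{SCM12,KLP17} that also provides the
marked facts. Given $\forall\bar x.\exists\bar y.\Phi$ with at least one
variable, take the facts
\begin{align*}
&p=(0,0,0),\quad q=(1,0,0),
 &&u_\ell=(1,\mathrm{var}(\ell),\ell)\ \text{ for each universal literal }\ell,\\
&d_c=(1,c,0)\ \text{ for each clause }c,
 &&w_\ell=(2,\mathrm{var}(\ell),\ell)\ \text{ for each literal }\ell.
\end{align*}
Let $p$ dominate every $w_\ell$. Let $w_\ell$ dominate $q$, every $d_c$
with $\ell\in c$, and $u_\ell$ if it exists. There are three kinds of
repairs. The repair $\{p\}$ is globally optimal. A repair consisting of
facts $w_\ell$ is improved by $p$. Every other repair consists of $q$,
all $d_c$, and the facts $u_\ell$ for the true literals of a valuation
$\sigma$ of $\bar x$. A set that improves such a repair contains some
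$w_\ell$. It then consists of facts $w_\ell$ only and has to dominate
the entire repair. It thus corresponds to a noncontradictory set of
literals that extends $\sigma$ and meets every clause, and conversely.
Hence $\{p\}$ is the only $\cG$-repair iff the formula is valid, and all
other $\cG$-repairs contain $q$ but not $p$.
\end{proof}

\section{Pareto-optimal repairs}\label{sec:pareto}
For $\bS_0$, one reduction serves both remaining families.

\begin{lemma}\label{lem:s0}
Over $\bS_0$, the marked problem is coNP-hard for $\PRep$ and for
$\CRep$.
\end{lemma}
\begin{proof}
Satisfiability remains NP-hard for CNF formulas in which each variable
has exactly one negative occurrence. To see this, introduce a variable
$y_o$ for each occurrence $o$, replace each clause $c$ by
$\bigvee_{o\in c}\neg y_o$, and add $y_o\lor y_{o'}$ for all
complementary occurrences $o,o'$.

Let $\Phi$ be such a formula. Take a constant $h_o$ for every occurrence
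$o$ in $\Phi$, and write $h_x$ for the constant of the negative
occurrence of $x$. The instance consists of
\begin{itemize}
\item $(h_o,a_o)$, $(h_x,a_o)$, and $(d_o,a_o)$ for each positive
  occurrence $o$ of a variable $x$;
\item $(s,c)$ for each clause $c$, and $(h_o,c)$ for each occurrence $o$
  in $c$;
\item $q=(s,z)$ and $p=(s',z)$.
\end{itemize}
Each $(s,c)$ dominates $q$. Each $(h_x,a_o)$ dominates $(d_o,a_o)$ and
$(h_x,c)$, where $c$ is the clause containing $\neg x$. The only
neighbor of $p$ is $q$, so every repair contains exactly one of them. As
$\CRep\subseteq\PRep$, it suffices to prove the following two
implications.

\emph{If a $\cP$-repair $J$ contains $q$, then $\Phi$ is satisfiable.}
Since $(s,c)$ does not improve $J$, each clause $c$ has an occurrence
$o$ with $(h_o,c)\in J$. Suppose that two of these occurrences are
complementary, say $(h_o,c),(h_x,c')\in J$ with $o$ a positive
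occurrence of $x$. Then $(h_o,a_o)\notin J$, so the neighbors of
$(h_x,a_o)$ in $J$ are $(h_x,c')$ and possibly $(d_o,a_o)$. Thus
$(h_x,a_o)$ improves $J$, a contradiction. The chosen occurrences can
therefore all be made true.

\emph{If $\Phi$ is satisfiable, then some $\cC$-repair contains $q$.}
Fix a satisfying valuation and scan greedily, one variable $x$ at a
time, with $o$ ranging over its positive occurrences. If $x$ is false,
scan all $(h_o,a_o)$, then all $(h_x,a_o)$, then all $(d_o,a_o)$. No
fact with $h_x$ is kept. If $x$ is true, scan all $(h_x,a_o)$, then all
$(d_o,a_o)$, then all $(h_o,a_o)$. No fact $(h_o,a_o)$ is kept. Next
scan one fact $(h_o,c)$ per clause, where $o$ is a true occurrence. All
of these are kept. Then scan the other facts of the clauses, which are
discarded, and finally $q$ and $p$. This order is compatible, and $q$ is
kept.
\end{proof}

\begin{theorem}\label{thm:phard}
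If $R$ is not single, then $\cM^{\cP}_R$ is coNP-hard.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:embed} and~\ref{lem:s0}, only $\bS_4$ remains. For a
CNF formula take $p=(0,0,0)$, $q=(1,0,0)$, a fact
$u_\ell=(1,\mathrm{var}(\ell),\ell)$ for each literal, and a fact
$d_c=(2,0,c)$ for each clause. Let $p\succ d_c$, $d_c\succ q$, and
$d_c\succ u_\ell$ whenever $\ell\notin c$. The repair $\{p\}$ is Pareto
optimal, and $p$ improves each repair $\{d_c\}$. Every other repair
consists of $q$ and the facts $u_\ell$ for the true literals of a
valuation. Only a fact $d_c$ can improve it, and $d_c$ does so iff the
valuation falsifies $c$. Hence all $\cP$-repairs contain $p$ iff the
formula is unsatisfiable.
\end{proof}

\section{Completion-optimal repairs}\label{sec:completion}
Lemmas~\ref{lem:embed}(i) and~\ref{lem:s0} give the lower bound for
query answering.

\begin{corollary}\label{cor:chard}
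If $R$ is two-key or general, then $\cM^{\cC}_R$ is coNP-hard.
\end{corollary}

For the same relations, the polynomial upper bound on repair checking is
tight.

\begin{theorem}\label{thm:check}
If some relation is two-key or general, then repair checking for $\CRep$
is PTIME-complete under logarithmic-space reductions.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:scm} and Lemma~\ref{lem:embed}(i), it suffices
to prove hardness for $\bS_0$. We reduce from the monotone circuit value
problem~\cite{Gol77}, passing through AND/OR precedence constraints
(cf.~\cite{MSS04}). Inputs count as gates. We assume that every other
gate has two distinct arguments and that the output gate $o$ is not an
input.

Each gate $x$ receives a set of pairs of gates, its \emph{requirements}.
A true input has none, and a false input has $(x,o)$. A gate
$x=y\land z$ has $(x,y)$ and $(x,z)$, and a gate $x=y\lor z$ has
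$(y,z)$. The second member of a requirement of $x$ differs both from the
first member and from $x$. A linear order of the gates is
\emph{feasible} if every $x$ is strictly preceded by a member of each of
its requirements.

If $o$ is true, we obtain a feasible order by listing first the true
gates and then the false ones, each group in topological order. If $o$
is false, then in a feasible order every false gate would be preceded by
another false gate, which is impossible. So a feasible order exists iff
$o$ is true.

The instance contains $(x,x)$ for every gate. For each requirement
$(y,z)$ of a gate $x$, take a new constant $w$ and add the facts
$(w,w)$, $(y,z)$, $(w,z)$, $(w,x)$, with
\[
(y,z)\succ(w,z)\succ(w,x)\succ(x,x).
\]
This priority is acyclic. Let $J$ consist of the facts with two equal
components. In a witness for $J$, the fact $(y,z)$ precedes $(x,x)$ and
is preceded by $(y,y)$ or $(z,z)$. A witness therefore induces a
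feasible order. Conversely, take a feasible order. List all facts
$(w,w)$ first. Then, for each gate $x$ in turn, list $(y,z)$ (unless
already listed), $(w,z)$, and $(w,x)$ for each of its requirements, and
after them $(x,x)$. This is a witness for $J$. Thus $J$ is a
$\cC$-repair iff $o$ is true. The construction needs only logarithmic
space.
\end{proof}

\section{Tractable cases}\label{sec:tractable}
Fix a finite set $T$ of $R$-facts. The \emph{$\cX$-traces} of a set $I$
of $R$-facts are the sets $J\cap T$, where $J$ ranges over the
$\cX$-repairs of $I$. An \emph{$X$-cluster} of $I$ is a maximal set of
its facts that agree on the attributes $X$.

Tractability for one FD is stated in~\cite{SCM12}. For $\GRep$, the
argument there relies on the equality $\GRep=\CRep$, which can fail (see
also~\cite{FKK15}). For example, take $R(A,B,C)$ with $A\to B$ and four
facts with $(0,i,0)\succ(0,0,i)$ for $i=1,2$. The repair
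$\{(0,0,1),(0,0,2)\}$ is globally optimal but has no witness. We
therefore give a direct proof.

\begin{lemma}\label{lem:single}
If $R$ is single, then the $\cG$-traces and the $\cP$-traces can be
computed in polynomial time, and so can the number of $\cG$-repairs.
\end{lemma}
\begin{proof}
Let the FD be $X\to Y$. By Lemma~\ref{lem:parts}, a preferred repair is
an independent choice of a preferred repair of every $X$-cluster. The
repairs of an $X$-cluster are the $(X\cup Y)$-clusters inside it. A set
that improves one of them, say $D$, lies within another one, and all
facts of $D$ are its neighbors. Hence $D$ is globally optimal iff no
other $(X\cup Y)$-cluster contains a dominating fact for each member of
$D$. It is Pareto optimal iff no single fact dominates all of $D$. Both
tests take polynomial time. To obtain the traces, combine the choices in
the at most $|T|$ clusters that meet $T$. To obtain the number of
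$\cG$-repairs, multiply the numbers of choices.
\end{proof}

For completion optimality we can handle chains as well.

\begin{lemma}\label{lem:cchain}
If $R$ is of type single or chain, then the $\cC$-traces can be computed
in polynomial time.
\end{lemma}
\begin{proof}
Take the FDs $X_i\to Y_i$, $1\le i\le d$, of Lemma~\ref{lem:chain}. For
a linear order of $I$, let $e_i(f)$ be the first fact in the
$X_i$-cluster of $f$. We claim that the greedy scan returns
\[
J=\{f\in I: f\text{ agrees with }e_i(f)\text{ on }Y_i\text{ for every }i\}.
\]
Two facts of $J$ that agree on $X_i$ have the same $e_i$, so they agree
on $Y_i$. Thus $J$ is consistent. Let $f\notin J$, let $i$ be the least
index at which the condition fails, and put $e=e_i(f)$. Then $e$ is a
neighbor of $f$ and precedes it. For $l<i$, the facts $e$ and $f$ agree
on $X_i\supseteq Y_l\supseteq X_l$, so $e$ satisfies the condition at
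$l$ because $f$ does. For $l\ge i$, the $X_l$-cluster of $e$ lies inside
its $X_i$-cluster, so $e_l(e)=e$. Hence $e\in J$, which proves the
claim.

The trace is therefore determined by the facts $e_i(f)$ for
$f\in T\cap I$ and $i\le d$. There are at most $|I|^{d|T|}$ ways to
choose candidates for them from the respective clusters. A choice is
realized by a compatible order iff $\succ$ stays acyclic when we add
arcs from each candidate to the other facts of the cluster for which it
was chosen. We test all choices and output the traces of the realizable
ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds follow from Lemma~\ref{lem:query} together with
Theorem~\ref{thm:ghard}, Theorem~\ref{thm:phard}, and
Corollary~\ref{cor:chard}.

For the upper bounds, delete the facts of all relations on which $Q$
does not depend. The answer is unchanged, by Lemma~\ref{lem:parts} and
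because preferred repairs always exist. To refute $Q$, guess a subset
that falsifies it and check that it is a preferred repair. By
Proposition~\ref{prop:scm}, the problem is in coNP for $\PRep$ and
$\CRep$, and in $\Pi_2^p$ for $\GRep$. If all remaining relations are
single or two-key, then Proposition~\ref{prop:fkk} gives coNP for
$\GRep$ as well. Finally, suppose that all remaining relations have the
entry PTIME. For each of them, compute the traces on its facts occurring
in $Q$, using Lemma~\ref{lem:single} or~\ref{lem:cchain}. Then evaluate
$Q$ on each of the constantly many combinations of traces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cat}]
The lower bounds are Theorem~\ref{thm:ghard}. The upper bounds, which
appear in~\cite{KLP17}, are obtained as follows. Membership in PTIME
follows from Lemmas~\ref{lem:parts} and~\ref{lem:single}. In the other
cases, categoricity is refuted by guessing two distinct subsets and
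checking that both are $\cG$-repairs, using
Proposition~\ref{prop:scm} or~\ref{prop:fkk}.
\end{proof}

\section{Related work}\label{sec:related}
In~\cite{SCM12}, Staworko et al.\ introduce the three families and prove
the general upper bounds, hardness for particular schemas, and
tractability for one FD per relation. Theorem~\ref{thm:main} extends
their results on ground queries to all sets of FDs. Unless
$\mathrm{P}=\mathrm{NP}$, it shows that for atomic queries one FD is the
exact limit of tractability for $\GRep$ and $\PRep$, but not for
$\CRep$.

In~\cite{FKK15}, Fagin et al.\ show that repair checking for $\GRep$ is
coNP-complete outside the cases of Proposition~\ref{prop:fkk}. From them
we take the method of reducing to a few ternary schemas, and
$\bS_1,\dots,\bS_4$ are among their six hard schemas. Their algorithm
for two keys finds improvements by searching for cycles, an idea also
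familiar from housing markets~\cite{SS74}. Our construction uses this
view. What it adds is the quantification over selections and the
synchronization of Lemma~\ref{lem:sync}. As a result, every schema on
the hard side of their dichotomy has a $\Pi_2^p$-complete atomic query.

In~\cite{KLP17}, Kimelfeld et al.\ classify categoricity for $\PRep$,
with the same boundary as in our $\PRep$ column, and prove it tractable
for $\CRep$. For $\GRep$ they obtain the upper bounds of
Theorem~\ref{thm:cat} and hardness for $\bS_4$. To our knowledge, the
lower bounds on $\cG$-categoricity for $\bS_0,\dots,\bS_3$ are new. They
also show that $\cG$-categoricity is tractable for transitive
priorities, so our use of nontransitive ones in that theorem is
unavoidable unless $\mathrm{P}=\mathrm{NP}$.

In~\cite{LK17}, Livshits and Kimelfeld identify chains of left-hand
sides as the tractable case of counting repairs, and they use $\bS_0$ as
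the obstruction. Lemma~\ref{lem:cchain} shows that the same condition
matters for querying completion-optimal repairs. Over $\bS_0$, such
repairs are greedy matchings in a bipartite graph. Lemma~\ref{lem:s0} is
thus close to the result of Deligkas et al.~\cite{DMS16} that it is
NP-hard to decide whether an edge lies in some greedy matching of a
weighted graph.

Bienvenu and Bourgaux carry the three families over to
ontologies~\cite{BB20} and universal constraints~\cite{BB23}, and
Bienvenu et al.~\cite{BBJM26} implement query answering over
globally-optimal repairs. The bounds in these works concern whole
constraint languages rather than individual sets of constraints.

\section{Conclusions and future work}\label{sec:concl}
We have classified preferred consistent query answering for all sets of
FDs, all ground queries, and all three families of preferred repairs
(Figure~\ref{fig:table}). We have also completed the classification of
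$\cG$-categoricity for FDs, and shown that completion-optimal repair
checking is PTIME-complete for two-key and general relations.

The guess-and-check upper bounds apply to every fixed first-order query.
Hence, unless $\mathrm{coNP}=\Pi_2^p$, a set of FDs admits a first-order
query that is $\Pi_2^p$-hard for $\GRep$ exactly when some relation is
of type chain or general. We have not classified individual queries with
quantifiers, and conjunctive queries are the natural next case. Other
directions are denial constraints and restricted classes of priorities,
such as transitive ones.

\end{document}
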